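\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Tournament Robustness beyond One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{knockout tournament} can be protected against manipulated games by entering each player at many leaves of the tournament tree. Efremenko, Molter, and Zehavi showed that, for every fixed $\tau<1/3$, a tree of polynomial size lets the strongest of $n$ players win even if a $\tau$ fraction of the games on every leaf-to-root path is manipulated.

We study what can be guaranteed for larger fractions. We assume that the tree is balanced and that the players are linearly ordered by strength, in an order unknown to the organizer. We ask for the best \emph{rank} that can be guaranteed for the winner.

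For $\tau<1/2$, let $m$ be the largest integer with $m/(2m+1)\le\tau$. We prove that the best rank is exactly $\lfloor mn/(2m+1)\rfloor+1$ if $\tau\le 4/9$ or $\tau=m/(2m+1)$, and that otherwise it lies between this value and $\lfloor\tau n\rfloor+1$. Thus the rank jumps from $1$ to $\lfloor n/3\rfloor+1$ at $\tau=1/3$, keeps this value for all $\tau<2/5$, and stays in the stronger half for all $\tau<1/2$. For fixed $\tau<1/2$ and $\varepsilon>0$, trees of polynomial size attain these upper bounds up to an additive $\varepsilon n$. In contrast, for fixed $\tau>1/2$, every tree admits an order of the players under which one of the $O(\sqrt n\log n)$ weakest can be made the winner.
\end{abstract}

\section{Introduction}

In a \emph{knockout tournament}, players are placed at the leaves of a binary tree. Each inner vertex hosts a game between the winners of its two subtrees, and the winner at the root is the champion. The format is common in sports, and it also models sequential decisions between pairs of alternatives. A single rigged game can eliminate the favorite, and a large literature studies how the outcome can be manipulated (see the surveys~\cite{Suk21,Wil16}).

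Efremenko, Molter, and Zehavi~\cite{EMZ25} proposed to defend against such attacks by redundancy, that is, by assigning many leaves to the same player. For $n$ players and a budget $k$, they construct a tree of height roughly $1.44\log n+3k$ in which the strongest player wins whenever at most $k$ games on each leaf-to-root path are manipulated. Hence every fixed fraction below $1/3$ can be tolerated by a tree of polynomial size. Their construction comes from codes with feedback, for which $1/3$ is a classical barrier~\cite{Ber64,SW92}. In this work, we investigate what lies beyond this barrier.

\subsection{Robustness via Rank Guarantees}

An organizer who cannot ensure that the strongest player wins may still want to ensure that a strong player wins. We therefore assume that the players are linearly ordered by strength and that an unmanipulated game is won by the stronger participant. As in~\cite{EMZ25}, the tree is chosen without any knowledge of the strengths.

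Let $R(n,\tau)$ be the smallest $L$ for which some balanced tree, of any height $h$, always produces a winner among the $L$ strongest players when at most $\lceil\tau h\rceil$ games on each leaf-to-root path are manipulated. The result of~\cite{EMZ25} gives $R(n,\tau)=1$ for $\tau<1/3$. One might hope that slightly more manipulation costs only a few ranks, or fear that it gives the manipulator full control. We show that neither is the case.

\subsection{Main Technical Contribution}

For $0\le\tau<1/2$, define
\[
\alpha(\tau)=\max\Big\{\frac{m}{2m+1} : m\in\{0,1,2,\dots\},\ \frac{m}{2m+1}\le\tau\Big\},
\qquad
\rho(\tau)=\begin{cases}\alpha(\tau)&\text{if }\tau\le 4/9,\\ \tau&\text{if }\tau>4/9.\end{cases}
\]
Formal definitions of the remaining terms are given in Section~\ref{sec:model}.

\begin{theorem}\label{thm:rank}
For all $n\ge2$ and $0\le\tau<1/2$,
\[
\lfloor\alpha(\tau)\,n\rfloor+1\ \le\ R(n,\tau)\ \le\ \lfloor\rho(\tau)\,n\rfloor+1 .
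\]
\end{theorem}

The two bounds coincide for every $n$ if $\tau\le4/9$ or if $\tau$ has the form $m/(2m+1)$. For the remaining fractions we do not determine $R(n,\tau)$ exactly, but $\rho(\tau)-\alpha(\tau)<1/99$ always holds. The upper bound is at most $\lceil n/2\rceil$, so a winner from the stronger half can be guaranteed for every $\tau<1/2$. Table~\ref{tab:results} summarizes the results.

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
Manipulated fraction & Best guaranteed rank $R(n,\tau)$\\
\midrule
$0\le\tau<1/3$ & $1$ (see~\cite{EMZ25})\\
$1/3\le\tau<2/5$ & $\lfloor n/3\rfloor+1$\\
$2/5\le\tau<3/7$ & $\lfloor 2n/5\rfloor+1$\\
$3/7\le\tau<4/9$ & $\lfloor 3n/7\rfloor+1$\\
$4/9\le\tau<1/2$ & between $\lfloor\alpha(\tau)n\rfloor+1$ and $\lfloor\tau n\rfloor+1$\\
fixed $\tau>1/2$ & $n-O(\sqrt n\log n)$\\
\bottomrule
\end{tabular}
\caption{The rank of the winner as a function of the manipulated fraction.}\label{tab:results}
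\end{table}

The trees that we build for Theorem~\ref{thm:rank} are exponentially large. Our main construction shows that polynomial size suffices if we give up $\varepsilon n$ ranks.

\begin{theorem}\label{thm:poly}
Fix $0\le\tau<1/2$ and $0<\varepsilon\le1/2$. For every $n\ge2$, there is a balanced tournament tree of height $O(\log n)$, and hence of size $n^{O(1)}$, that guarantees rank $\lceil(\rho(\tau)+\varepsilon)n\rceil$ against a $\tau$ fraction of manipulations. The hidden constants depend on $\tau$ and $\varepsilon$.
\end{theorem}

For example, a tree of polynomial size can tolerate the manipulation of $39\%$ of the games on every path and still, for large $n$, produce a winner from the top $34\%$. By Theorem~\ref{thm:rank}, no tree of any size achieves this with $40\%$ in place of $39\%$, or with $33\%$ in place of $34\%$. The hidden constants are large, and one ingredient of the construction is obtained by the probabilistic method.

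At one half, the guarantee collapses.

\begin{theorem}\label{thm:half}
Let $n\ge2$, let $r\ge2$ be an integer, and let $1-1/r\le\tau\le1$.
\begin{enumerate}
\item[(a)] For every balanced tournament tree of height $h$, there is a ranking under which a $\tau$ fraction of manipulations suffices to make one of the at most $hn^{1/r}+1$ weakest players win.
\item[(b)] If, in addition, $\tau>1/2$ is fixed, then $R(n,\tau)\ge n-O(n^{1/r}\log n)$.
\item[(c)] An ordinary bracket, with at most two leaves per player, shows that $R(n,1-1/r)\le n+1-n^{1/r}/4$.
\end{enumerate}
\end{theorem}

Thus $n-R(n,1-1/r)=n^{1/r+o(1)}$ for every fixed $r\ge3$. At these fractions, redundancy improves on the ordinary bracket by at most a logarithmic factor. For trees of polynomial size, the same holds at $\tau=1/2$.

\subsection{Comparison with Other Methods}

The closest alternative is list decoding with feedback, which was introduced by Shayevitz~\cite{Sha09}. Gupta and Zhang~\cite{GZ24} proved that the decoding radius for lists of size two is $3/7$. One can use such a code to transmit the entire set of the $L$ strongest players. If $L>n/2$, then the two sets on the list intersect, and a common member is a safe winner. This gives rank $\lfloor n/2\rfloor+1$ for $\tau<3/7$, with trees of exponential size. Lists of size two cannot go beyond $3/7$, and the same argument with lists of size $\ell$ needs $L>(1-1/\ell)n$. Our trees give better ranks below $3/7$, keep the stronger half for all $\tau<1/2$, and come within $\varepsilon n$ of these guarantees at polynomial size.

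The error-correcting tournaments of Beygelzimer, Langford, and Ravikumar~\cite{BLR09} are multi-elimination formats, in which losers continue to play. Selecting one of the best elements by unreliable comparisons has been studied for adaptive algorithms and random faults~\cite{LL22}. We are not aware of earlier work on rank guarantees in the model of~\cite{EMZ25}.

\subsection{Connection to Communication Protocols}

Like~\cite{EMZ25}, we obtain trees from protocols with feedback. The translation is a special case of the Karchmer--Wigderson correspondence~\cite{KW90} for formulas with short-circuit errors~\cite{KLR12,BEGY19}. Rank guarantees lead to an unusual communication task: Alice holds a set of $L$ players, and Bob must output \emph{any} member of this set.

The lower bound of Theorem~\ref{thm:rank} extends Berlekamp's attack~\cite{Ber64} from three messages to an odd cycle of sets in which consecutive sets are disjoint. Such cycles are well known from Kneser graphs~\cite{PT87}.

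For the upper bounds, Bob maintains multiplicative weights~\cite{LW94} on Alice's possible inputs. If he can split the weight almost evenly, he asks Alice which side she is on. Otherwise the weights form a constant-sum weighted majority game in the sense of~\cite{vNM44}, and we show that one player belongs to most of the inputs, by weight. Bob then tests this player with a counter, much as in the majority algorithm of Boyer and Moore~\cite{BM91}.

To reach logarithmic height, Bob must find such a player while knowing very little about Alice's set. He searches a tree of random samples, of the kind used in leader election~\cite{KSSV06}, with backtracking as in noisy search~\cite{FRPU94}. The new idea is to run a constant number of searches at once, each with its own threshold for turning back. If the weight cannot be split evenly, then the weights of subsets miss an entire interval. The search whose threshold lies in this interval cannot stop before it reaches a leaf, and there it finds the required player.

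\section{Tournaments and Manipulation}\label{sec:model}

We write $\log$ for the binary logarithm and $\ln$ for the natural logarithm. The only probabilistic tool we need is Hoeffding's inequality~\cite{Hoe63}: a sum of $d$ independent $\{0,1\}$-valued random variables exceeds its mean by at least $\xi d$ with probability at most $e^{-2\xi^2d}$.

\subsection{Knockout Tournaments with Ranked Players}

Let $N=\{1,\dots,n\}$ be the set of \emph{players}. A \emph{balanced tournament tree} is a complete binary tree whose leaves are labeled with players, such that every player labels at least one leaf. A path from a leaf to the root is called a \emph{run}. A \emph{ranking} is a linear order on $N$, and the strongest player has rank $1$. Since we quantify over all rankings, we do not need a separate seeding.

The winner at a leaf is its label. At an inner vertex, the winners of the two children play a game, and one of them becomes the winner at this vertex. The game is \emph{manipulated} if the two participants are different and the weaker one wins. The manipulator knows the tree and the ranking.

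\subsection{Rank Guarantees}

A tree \emph{guarantees rank $L$ against $k$ manipulations} if, for every ranking, the winner at the root has rank at most $L$ whenever each run contains at most $k$ manipulated games. For a tree of height $h$, a \emph{$\tau$ fraction of manipulations} means $k=\lceil\tau h\rceil$. We study the following problem, whose optimal value is $R(n,\tau)$.

\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
\textsc{Rank Robustness}\\[4pt]
\begin{tabularx}{\textwidth}{@{}lX@{}}
Input: & A number $n$ of players and a fraction $\tau$.\\
Task: & Find a balanced tournament tree that guarantees rank $L$ against a $\tau$ fraction of manipulations, with $L$ as small as possible.
\end{tabularx}
\end{minipage}}\end{center}

A shallow leaf of an unbalanced tree can be replaced by a complete subtree in which all leaves have the same label. Our lower bounds therefore also apply to unbalanced trees of height $h$, provided that the budget is $\lceil\tau h\rceil$ on every run.

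\section{Communicating a Member of a Set with Feedback}\label{sec:comm}

Let $1\le L\le n$, and let $\cS$ be the family of all subsets of $N$ of size $L$. In an \emph{$(n,L)$-protocol of length $h$}, Alice holds a set $S\in\cS$ and sends $h$ bits to Bob. The adversary Eve may flip any bit, and we call a flip an \emph{error}. Alice learns every bit that Bob receives, so her next bit is a function of $S$ and the string received so far. At the end, Bob outputs a player, as a function of the received string. The protocol \emph{tolerates $k$ errors} if the output belongs to $S$ whenever at most $k$ errors occur.

We first prove a limit on such protocols. We then construct protocols in three steps.

\subsection{A Limit from Odd Cycles}

\begin{lemma}\label{lem:cycle}
Let $m\ge1$, and suppose that $L=\lfloor mn/(2m+1)\rfloor\ge1$. If $k$ is an integer with $k\ge mh/(2m+1)$, then no $(n,L)$-protocol of length $h$ tolerates $k$ errors.
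\end{lemma}
\begin{proof}
Identify the players with the residues modulo $n$. Let $a_i=\lfloor imn/(2m+1)\rfloor$ and $S_i=\{a_i+1,\dots,a_i+L\}$. We have $a_{i+1}-a_i\in\{L,L+1\}$ and $2L+1\le n$, so $S_i$ and $S_{i+1}$ are disjoint. Moreover, $a_{2m+1}=mn$, so $S_{2m+1}=S_0$.

We describe how Eve chooses the received string. Let $e_i$ be the number of errors that have occurred so far if Alice holds $S_i$. It suffices to finish with $e_i,e_{i+1}\le k$ for two cyclically consecutive indices, because Bob's output cannot lie in both sets.

At first, Eve delivers the bit that Alice would send for the majority of the inputs $S_0,\dots,S_{2m}$. After $t$ such transmissions we have $\sum_ie_i\le mt$. If no $e_i$ ever reaches $k$, we are done. Otherwise, let $t$ be the first time at which this happens. By cyclic symmetry, assume that $e_0=k$. At this time all $e_i$ are at most $k$, and one of the $m$ pairs $(1,2),(3,4),\dots,(2m-1,2m)$ satisfies
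\[
e_i+e_{i+1}\le\frac{mt-k}{m}=t-\frac km .
\]
The remaining budgets of this pair add up to
\[
(k-e_i)+(k-e_{i+1})\ge\frac{2m+1}{m}\,k-t\ge h-t .
\]
In each of the remaining $h-t$ transmissions, if the two inputs send the same bit, Eve delivers it. If they send different bits, she assigns the error to an input that still has budget. Both inputs finish with at most $k$ errors.
\end{proof}

\subsection{Using Questions and Nominations}

We design our protocols in a simpler game. In each round of a \emph{charging scheme} for $\cS$, Bob takes one of two actions, depending on the earlier rounds.
\begin{itemize}
\item He asks a \emph{question}: he splits $\cS$ into two parts $\cS_0$ and $\cS_1$, one of which may be empty. Eve chooses a part, and every set in this part is charged.
\item He makes a \emph{nomination}: he names a player $p$, and every set that contains $p$ is charged.
\end{itemize}
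We write $c(S)$ for the number of times that $S$ has been charged so far. The scheme has \emph{rate} $\sigma$ and \emph{deficit} $D$ if, whatever Eve does, $c(S)\ge\sigma t-D$ holds after $t$ rounds, for all $t\ge0$ and all $S\in\cS$.

It may seem backwards that a nomination charges the sets for which $p$ is a correct output. The reason is that Eve must pay to make Bob reject a correct output.

\begin{lemma}\label{lem:compile}
Suppose that there is a charging scheme for $\cS$ with rate $\sigma\le1/2$ and deficit $D$. Then for every $h$ there is an $(n,L)$-protocol of length $h$ that tolerates $k$ errors for all $k<\sigma h-D$.
\end{lemma}
\begin{proof}
Alice and Bob simulate the scheme as follows.
\begin{itemize}
\item For a question, Alice sends the index of the part that contains $S$. If Bob receives $j$, they continue as if Eve had chosen $\cS_{1-j}$.
\item For a nomination of $p$, Alice repeatedly sends $1$ if $p\in S$ and $0$ otherwise. The round ends as soon as Bob has received more zeros than ones in this round.
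\end{itemize}
They stop after $h$ transmissions. If a nomination has started and not ended, Bob outputs the nominated player. Otherwise he outputs player $1$.

Suppose that the output is not in $S$, and let $t$ be the number of completed rounds. A question takes one transmission, which is an error exactly if $S$ is charged. In a completed nomination, Bob receives $j$ ones and $j+1$ zeros for some $j\ge0$. This means $j+1$ errors if $S$ is charged and $j$ errors otherwise. In an unfinished nomination, the nominated player is not in $S$, and at least half of the received bits are ones. So at least half of its transmissions are errors. Altogether, the number of errors is at least
\[
c(S)+\frac{h-t}{2}\ \ge\ \sigma t-D+\sigma(h-t)\ =\ \sigma h-D.\qedhere
\]
\end{proof}

As a first example, let Bob nominate the players in the cyclic order $1,2,\dots,n,1,2,\dots$. This scheme has rate $\min\{L/n,1/2\}$ and deficit $n$. It already tolerates any fraction $\tau<1/2$ of errors with $L=\lfloor\tau n\rfloor+1$. Questions are needed to obtain the flat steps in Table~\ref{tab:results} and to reduce the deficit.

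\subsection{Using Weighted Majorities}

\begin{definition}
Let $0<\sigma<1/2$. A density $\beta\in(0,1]$ is \emph{sufficient for $\sigma$} if $\beta\ge\sigma$, or if there is $m\in\{0,1,2,3\}$ such that $\beta>m/(2m+1)$ and $\sigma\le(m+1)/(2m+3)$.
\end{definition}

We will use the following fact:
\begin{equation}\label{eq:sufficient}
\text{if $0\le\tau<1/2$ and $\rho(\tau)<\beta\le1$, then $\beta$ is sufficient for some $\sigma\in(\tau,1/2)$.}
\end{equation}
Indeed, if $\tau<4/9$, then $\rho(\tau)=m/(2m+1)$ with $m\le3$, and we take $\sigma=(m+1)/(2m+3)$. Otherwise $\rho(\tau)=\tau$, and we take any $\sigma$ strictly between $\tau$ and $\min\{\beta,1/2\}$.

The next lemma describes the weightings that admit no balanced question. Part~(b) provides a nomination. Part~(a) will be needed in Section~\ref{sec:log}.

\begin{lemma}\label{lem:majority}
Let $0<\sigma<1/2$ and $\delta=1-2\sigma$. Let $w$ be a probability distribution on a finite set $\cC$ such that no subset of $\cC$ has weight in $[\sigma,1-\sigma]$. Then $\cC$ has a partition into a nonempty set $P$ and a set $Z$ of weight $z<\sigma$ with the following properties.
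\begin{enumerate}
\item[(a)] Every element of $P$ has weight greater than $z+\delta$. Hence no subset of $\cC$ has weight in $(z,z+\delta]$.
\item[(b)] Let $\beta$ be sufficient for $\sigma$, and let $U$ be a finite nonempty set. If each $C\in P$ is assigned a set $U_C\subseteq U$ with $|U_C|\ge\beta|U|$, then there is $u\in U$ such that $\{C\in P:u\in U_C\}$ has weight greater than $1-\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Say that a subset of $\cC$ \emph{wins} if its weight is greater than $1-\sigma$, and that it \emph{loses} if its weight is less than $\sigma$. Every subset wins or loses. Let $P$ consist of the elements whose addition turns some losing set into a winning set, and let $Z=\cC\setminus P$. Adding or removing elements of $Z$ does not change whether a set wins. Hence $Z$ loses and $P$ wins. Moreover, for every $A\subseteq P$, exactly one of $A$ and $P\setminus A$ wins.

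For (a), let $C\in P$. There is a losing set $A\subseteq P$ such that $A\cup\{C\}$ wins. The set $A\cup Z$ loses as well. So $w(A)+z<\sigma$ and $w(A)+w(C)>1-\sigma$, which gives $w(C)>z+\delta$.

For (b), assume first that $\beta\ge\sigma$. By averaging, there is $u\in U$ such that $A=\{C\in P:u\in U_C\}$ has weight at least $\sigma(1-z)$. Then $w(A\cup Z)\ge\sigma$. Hence $A\cup Z$ wins, and so does $A$.

Now assume that $\beta>m/(2m+1)$ and $\sigma\le(m+1)/(2m+3)$, where $m\le3$. We claim that for some $j\le m$ there is a list of $2j+1$ elements of $P$, with repetitions allowed, such that the elements at any $j+1$ positions form a winning set. This implies (b): since $\beta>j/(2j+1)$, some $u$ lies in $U_C$ for at least $j+1$ positions of the list.

To prove the claim, multiply all weights by $2m+3$. Then losing sets weigh less than $m+1$, and winning sets weigh more than $m+2$. By (a), every element of $P$ weighs more than $1$. In particular, any $m+1$ elements of $P$ win. If $|P|\ge2m+1$, we list any $2m+1$ distinct elements. If a single element wins, we list only this element. In the remaining cases, $3\le|P|\le2m\le6$, and $P\setminus\{C\}$ wins for every $C\in P$. We number the elements of $P$, denote their weights by $w_1,w_2,\dots$, and describe a list by its vector of multiplicities.
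\begin{itemize}
\item Suppose that $|P|=6$, so $m=3$. Assume $w_1\ge\dots\ge w_6$. Then $\{1,3,5\}$ wins and $\{2,4,6\}$ loses. The difference of their weights is greater than $1$ and at most $w_1-w_6$. So $w_1>2$, and every triple that contains $1$ weighs more than $4$ and wins. We take $(2,1,1,1,1,1)$.

\item Suppose that $|P|\le5$. Any two winning pairs intersect, so the winning pairs form a triangle or a star. For a triangle, which includes the case $|P|=3$, we list its three elements. Otherwise, let the winning pairs be $\{1,2\},\dots,\{1,e+1\}$, where $e\ge0$.

If $|P|=4$, then $m\ge2$. Exactly three pairs win, so $e=3$, and we take $(2,1,1,1)$.

If $|P|=5$, then $m=3$, and a triple wins exactly if the complementary pair loses. For $e=0,1,3,4$ we take, respectively,
\[
(1,1,1,1,1),\qquad(2,2,1,1,1),\qquad(2,1,1,1,0),\qquad(3,1,1,1,1).
\]
In each list, every majority of the positions contains a winning pair, the complement of a losing pair, or four distinct elements. Finally, $e=2$ is impossible. In that case $\{1,3\}$ wins and $\{1,4\}$ loses, so $w_3>w_4+1>2$. Then $\{3,4,5\}$ weighs more than $4$ and wins, although it is disjoint from the winning pair $\{1,2\}$.\qedhere
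\end{itemize}
\end{proof}

For $\eta>0$, put $\sigma_\eta=\sigma(1-e^{-\eta})/\eta$. This number is less than $\sigma$ and tends to $\sigma$ as $\eta\to0$. If at least a $\sigma$ fraction of a total weight is multiplied by $e^{-\eta}$, then the total is multiplied by at most
\begin{equation}\label{eq:drop}
1-\sigma(1-e^{-\eta})\le e^{-\eta\sigma_\eta}.
\end{equation}

\begin{proposition}\label{prop:exact}
Let $0\le\tau<1/2$ and $L=\lfloor\rho(\tau)n\rfloor+1$. There is a charging scheme for $\cS$ with a rate in $(\tau,1/2)$ and a finite deficit.
\end{proposition}
\begin{proof}
By~\eqref{eq:sufficient}, the density $L/n$ is sufficient for some $\sigma\in(\tau,1/2)$. Choose $\eta$ such that $\sigma_\eta>\tau$. Bob gives each $S\in\cS$ the weight $e^{-\eta c(S)}$.

If some subfamily has between a $\sigma$ and a $1-\sigma$ fraction of the total weight, Bob asks the question that separates it from the rest. Otherwise, Lemma~\ref{lem:majority}(b), applied with $\cC=\cS$, $U=N$, and $U_S=S$, gives a player who is contained in sets of relative weight greater than $1-\sigma$. Bob nominates this player.

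In both cases, at least a $\sigma$ fraction of the weight is charged. By~\eqref{eq:drop}, after $t$ rounds every $S$ satisfies $e^{-\eta c(S)}\le2^ne^{-\eta\sigma_\eta t}$. So the scheme has rate $\sigma_\eta$ and deficit $n/\eta$.
\end{proof}

\subsection{Using Logarithmically Many Transmissions}\label{sec:log}

The deficit in Proposition~\ref{prop:exact} is large because Bob keeps a weight for each of exponentially many sets. We now give a scheme that keeps only a constant number of weights. We will prove the following.

\begin{proposition}\label{prop:log}
Fix $0\le\tau<1/2$ and $0<\varepsilon\le1/2$. There are constants $\sigma'\in(\tau,1/2)$ and $K$ such that, for every $n\ge2$ and $L=\lceil(\rho(\tau)+\varepsilon)n\rceil$, there is a charging scheme for $\cS$ with rate $\sigma'$ and deficit $K\log n$.
\end{proposition}

We begin with a standard sampling construction. The tree in the next lemma is only a tool for Bob and is not a tournament tree. We call its vertices \emph{nodes}.

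\begin{lemma}\label{lem:sampler}
For all $0<\zeta,\gamma<1$ there is an integer $d$ with the following property. For every $n\ge2$ there is a complete $d$-ary tree $\Gamma$ of height $g=\lceil\log n\rceil$, with a list of $d$ players at each leaf, such that for every $S\subseteq N$ some nodes can be declared \emph{good} for $S$ so that:
\begin{enumerate}
\item[(i)] the root is good, and the parent of every other good node is good;
\item[(ii)] every good inner node has at least $(1-\gamma)d$ good children;
\item[(iii)] at every good leaf, at least $(|S|/n-\zeta)d$ entries of the list belong to $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi=\min\{\zeta,\gamma/2\}$, and choose $d$ such that $8e^{-\gamma\xi^2d}<1$. Let $V_0=N$, and for $1\le i\le g+1$ let $V_i$ be a new set of size $2^{g+1-i}$. Note that $|V_{i-1}|\le2|V_i|$. Give each $v\in V_i$ a list of $d$ independent uniformly random elements of $V_{i-1}$.

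Say that $v$ \emph{overestimates} $X\subseteq V_{i-1}$ if more than $(|X|/|V_{i-1}|+\xi)d$ of its entries lie in $X$. For fixed $v$ and $X$, this has probability at most $e^{-2\xi^2d}$. Take a union bound over the subsets of $V_{i-1}$ and the subsets of $V_i$. The probability that some $X$ is overestimated by more than $\gamma|V_i|/2$ elements of $V_i$ is at most
\[
4^{|V_i|}\cdot2^{|V_i|}\cdot e^{-\gamma\xi^2d|V_i|}<1 .
\]
For each $i$, fix lists for which this does not happen. We obtain $\Gamma$ by unfolding the lists. The root is the element of $V_{g+1}$. For $i\ge2$, the children of a copy of $v\in V_i$ are copies of the entries of its list. The leaves are copies of elements of $V_1$, and they keep their lists of players.

Given $S$, let $X_0=N\setminus S$, and let $X_i$ consist of the elements of $V_i$ that overestimate $X_{i-1}$. Then $|X_i|\le\gamma|V_i|/2$ for all $i\ge1$, and in particular $X_{g+1}=\emptyset$. Declare a node good if neither it nor any of its ancestors is a copy of an element of some $X_i$. Then (i) holds. Property (ii) follows from $\gamma/2+\xi\le\gamma$, and (iii) follows from $\xi\le\zeta$.
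\end{proof}

\paragraph{Constants.}
Let $\beta=\rho(\tau)+\varepsilon/2$. By~\eqref{eq:sufficient}, $\beta$ is sufficient for some $\sigma\in(\tau,1/2)$. Put $\delta=1-2\sigma$ and $\gamma=\delta/10$. Take $d$ and $\Gamma$ from Lemma~\ref{lem:sampler} with $\zeta=\varepsilon/2$, and fix the good nodes for each $S\in\cS$. At every leaf that is good for $S$, at least $\beta d$ entries belong to $S$.

Let $\Theta$ be the set of multiples of $\delta/4$ in the interval $(0,1/2)$. Choose $0<\eta\le\gamma/2$ such that $\sigma_\eta>\tau$, and put
\[
M=2^{(d+1)|\Theta|},\qquad B=\Big\lceil\frac{4\ln M}{\eta\gamma}\Big\rceil .
\]
The numbers $\sigma,\gamma,d,|\Theta|,\eta,M,B$ do not depend on $n$.

\paragraph{Pointers.}
Subdivide every edge of $\Gamma$ into a path of $B$ \emph{links}. A link is \emph{bad} for $S$ if the lower end of the edge of $\Gamma$ containing it is not good for $S$. For each $\theta\in\Theta$, Bob keeps a \emph{pointer} to a vertex of the subdivided tree, initially the root. The \emph{anchor} of a pointer is the node of $\Gamma$ that it has visited most recently. Every link incident with the position of a pointer lies on an edge of $\Gamma$ incident with its anchor.

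If the path from the root to pointer $\theta$ has $\ell$ links, of which $b$ are bad for $S$, we define
\[
f_\theta(S)=\theta\ell-b .
\]
We always have $f_\theta(S)\le Bg$.

\paragraph{Cells.}
A \emph{view} at a node $u$ of $\Gamma$ declares $u$ and each of its children to be good or not good. If $u$ is a leaf, the view also marks some of the $d$ entries of its list. We allow only views that satisfy the following conditions.
\begin{itemize}
\item If $u$ is the root, then $u$ is good.
\item If $u$ is not good, then none of its children is good.
\item If $u$ is good, then it has at least $(1-\gamma)d$ good children if it is an inner node, and at least $\beta d$ marked entries if it is a leaf.
\end{itemize}
There are at most $2^{d+1}$ views at $u$. Every $S\in\cS$ determines one of them, in which the marked entries are those that belong to $S$.

A \emph{cell} specifies, for each pointer, a view at its current anchor. There are at most $M$ cells. Every $S\in\cS$ lies in exactly one cell, namely the one given by its views. Some cells may contain no set. For a link incident with pointer $\theta$, the view for $\theta$ determines whether the link is bad, so we may speak of the cells for which the link is bad.

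Bob keeps a weight $W(C)>0$ for every cell $C$, initially $1$. We write $\Psi=\sum_CW(C)$ and $w(C)=W(C)/\Psi$. He maintains the invariant
\begin{equation}\label{eq:invariant}
W(C)\ \ge\ \exp\Big(-\eta\Big(c(S)+\sum_{\theta\in\Theta}f_\theta(S)\Big)\Big)\qquad\text{for every set $S$ in the cell $C$.}
\end{equation}
It holds initially, since both sides equal $1$.

\paragraph{Moves.}
Between rounds, Bob moves the pointers. Moves do not count as rounds. Consider a link incident with pointer $\theta$, and let $O$ be the set of cells for which this link is bad. Let $\chi(C)=1$ for $C\in O$, and $\chi(C)=0$ otherwise.
\begin{itemize}
\item If the link leads down and $w(O)<\theta-\gamma$, Bob may move the pointer across it. He then multiplies each $W(C)$ by $e^{\eta(\chi(C)-\theta)}$.
\item If the link leads up and $w(O)>\theta+\gamma$, Bob may move the pointer across it. He then multiplies each $W(C)$ by $e^{-\eta(\chi(C)-\theta)}$.
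\end{itemize}
Both sides of~\eqref{eq:invariant} change by the same factor. If the move changes the anchor of the pointer, then the cells change. In this case Bob gives every new cell the weight $\Psi$, where $\Psi$ is the total weight of the old cells after the move. This also preserves~\eqref{eq:invariant}.

The next lemma is the heart of the construction.

\begin{lemma}\label{lem:rest}
Suppose that no move is allowed and that no set of cells has $w$-weight in $[\sigma,1-\sigma]$. Then there are a player $p$ and a set $A$ of cells with $w(A)>1-\sigma$ such that every $S\in\cS$ in a cell of $A$ contains $p$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:majority} to the cells, and obtain $P$ and $z$. Since $z+\delta/2<1/2$, there is $\theta\in\Theta$ with $z+\delta/4\le\theta\le z+\delta/2$. The interval
\[
I=[\theta-2\gamma,\ \theta+\gamma]
\]
is contained in $(z,z+\delta)$. By Lemma~\ref{lem:majority}(a), no set of cells has weight in $I$. We consider the position of pointer $\theta$.
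\begin{itemize}
\item Suppose that the pointer is in the interior of an edge of $\Gamma$. The two links incident with it are bad for the same set $O$ of cells. As neither move is allowed, $\theta-\gamma\le w(O)\le\theta+\gamma$. So $w(O)\in I$, which is impossible.
\end{itemize}
Hence the pointer is at a node $u$ of $\Gamma$, which is its anchor. Let $O$ be the set of cells whose view for $\theta$ declares $u$ not good. If $u$ is the root, then $O=\emptyset$. Otherwise, $O$ is the set of cells for which the link above $u$ is bad, and the upward move is not allowed. In both cases, $w(O)\le\theta+\gamma$.
\begin{itemize}
\item Suppose that $u$ is an inner node. For each cell outside $O$, at most $\gamma d$ of the $d$ links below $u$ are bad. By averaging, one of these links is bad for a set of cells of weight at most $w(O)+\gamma$. The move across this link is not allowed, so $w(O)+\gamma\ge\theta-\gamma$. Again $w(O)\in I$, which is impossible.
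\end{itemize}
Therefore $u$ is a leaf. Since $w(O)<z+\delta$, Lemma~\ref{lem:majority}(a) shows that $O$ contains no cell of $P$. So the view for $\theta$ of every cell in $P$ marks at least $\beta d$ entries of the list at $u$. By Lemma~\ref{lem:majority}(b) with $U=\{1,\dots,d\}$, some entry is marked by a set $A$ of cells with $w(A)>1-\sigma$. The player $p$ in this entry has the required property.
\end{proof}

\paragraph{Rounds.}
Before each round, Bob makes moves as long as some move is allowed. We show below that this process ends. He then acts as follows.
\begin{itemize}
\item If some set of cells has $w$-weight in $[\sigma,1-\sigma]$, he asks the question that separates these cells from the others. He multiplies the weights of the cells on the side chosen by Eve by $e^{-\eta}$.
\item Otherwise, he nominates the player $p$ from Lemma~\ref{lem:rest}. He multiplies the weights of the cells in $A$ by $e^{-\eta}$.
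\end{itemize}
Every set in a cell whose weight is reduced is charged, so~\eqref{eq:invariant} is preserved.

\begin{proof}[Proof of Proposition~\ref{prop:log}]
We track the total weight $\Psi$, which is at most $M$ initially. By~\eqref{eq:drop}, each round multiplies $\Psi$ by at most $e^{-\eta\sigma_\eta}$.

A move multiplies each $W(C)$ by $e^{y(C)}$, where $|y(C)|\le\eta$ and $\sum_Cw(C)y(C)<-\eta\gamma$. Since $e^y\le1+y+y^2$ for $|y|\le1$, it multiplies $\Psi$ by at most
\[
1-\eta\gamma+\eta^2\le1-\eta\gamma/2\le e^{-\eta\gamma/2}.
\]
A change of anchor multiplies $\Psi$ by a further factor of at most $M$. A pointer needs at least $B$ moves for each change of its anchor, and $M^{1/B}\le e^{\eta\gamma/4}$. Hence, after $t$ rounds and a total of $a$ moves,
\[
\Psi\le M\cdot M^{a/B}\cdot e^{-a\eta\gamma/2}\cdot e^{-\eta\sigma_\eta t}\le M\exp\big(-\eta(\sigma_\eta t+a\gamma/4)\big).
\]
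On the other hand,~\eqref{eq:invariant} gives $\Psi\ge\exp(-\eta(c(S)+|\Theta|Bg))$ for every $S\in\cS$. Together,
\[
c(S)\ \ge\ \sigma_\eta t+\frac{a\gamma}{4}-|\Theta|Bg-\frac{\ln M}{\eta}.
\]
As $c(S)\le t$, the number $a$ is bounded for each $t$. So only finitely many moves precede each round, and the scheme is well defined. The same inequality shows that it has rate $\sigma'=\sigma_\eta$ and deficit $|\Theta|Bg+(\ln M)/\eta=O(\log n)$.
\end{proof}

\section{Tournament Robustness}

In this section, we translate between protocols and trees, and we prove the three theorems.

\subsection{Tournaments and Communication Protocols}

Identify the vertices of the complete binary tree of height $h$ with the strings of length at most $h$ that Bob may receive. Bob's output function is then a labeling of the leaves with players. For each input $S$, Alice's strategy selects an \emph{intended child} of every inner vertex. An error is a step to the other child.

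The next lemma is the case of the correspondence in~\cite{KLR12,BEGY19} that we need. We include the short proof. The lemma does not require that every player labels a leaf.

\begin{lemma}\label{lem:kw}
A complete binary tree of height $h$ with leaves labeled by players guarantees rank $L$ against $k$ manipulations if and only if its labeling is the output function of an $(n,L)$-protocol of length $h$ that tolerates $k$ errors.
\end{lemma}
\begin{proof}
Suppose that such a protocol exists. Fix a ranking, and let $S$ be the set of the $L$ strongest players. Assume that the champion is not in $S$, although each run contains at most $k$ manipulated games. We walk down from the root so that the winner at the current vertex is never in $S$. If the current game is not manipulated, then neither participant is in $S$, and we go to the child intended for $S$. If it is manipulated, we go to the child whose winner was promoted. We reach a leaf with a label outside $S$ after at most $k$ errors, a contradiction.

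Conversely, suppose that the tree guarantees rank $L$ against $k$ manipulations. Given $S\in\cS$, fix a ranking in which $S$ consists of the $L$ strongest players. For a vertex $v$, let $b(v)$ be the least number of manipulations per run within the subtree of $v$ that suffices to make the winner at $v$ a player outside $S$. Let $b(v)=\infty$ if this is impossible.

Let $u$ and $u'$ be the children of $v$, with $b(u)\ge b(u')$. Attacking both subtrees shows that $b(v)\le b(u)$. Attacking only the subtree of $u'$, and manipulating the game at $v$ if necessary, shows that $b(v)\le b(u')+1$. Let $u$ be the intended child of $v$. Then, on the way down, $b$ decreases only at errors, and by at most one at each error. Since $b>k$ at the root, every leaf that is reached with at most $k$ errors has $b>0$. Its label therefore lies in $S$.
\end{proof}

\subsection{Fractions below One Half}

\begin{lemma}\label{lem:tree}
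Suppose that there is a charging scheme for $\cS$ with rate $\sigma\in(\tau,1/2]$ and deficit $D$. Then there is a balanced tournament tree of height $O((D+\log n)/(\sigma-\tau))$ that guarantees rank $L$ against a $\tau$ fraction of manipulations.
\end{lemma}
\begin{proof}
Let $g=\lceil\log n\rceil$, $h=\lceil(D+g+1)/(\sigma-\tau)\rceil$, and $k=\lceil\tau(h+g)\rceil$. Then $k<\tau h+g+1\le\sigma h-D$. By Lemmas~\ref{lem:compile} and~\ref{lem:kw}, some labeled complete binary tree of height $h$ guarantees rank $L$ against $k$ manipulations.

It remains to make every player appear. Renaming the players preserves the guarantee, so for each player there is such a tree in which this player labels a leaf. Replace the leaves of a complete binary tree of height $g$ with trees of this kind, using each of the $n$ trees at least once. The result is a balanced tournament tree of height $h+g$. With at most $k$ manipulations per run, every inserted tree has a winner of rank at most $L$. The champion is one of these winners.
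\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The upper bound follows from Proposition~\ref{prop:exact} and Lemma~\ref{lem:tree}. For the lower bound, write $\alpha(\tau)=m/(2m+1)$ and let $L=\lfloor\alpha(\tau)n\rfloor$. If $L=0$, there is nothing to prove. Otherwise $m\ge1$, and $\lceil\tau h\rceil\ge mh/(2m+1)$ for every $h$. By Lemmas~\ref{lem:cycle} and~\ref{lem:kw}, no tree of any height guarantees rank $L$ against a $\tau$ fraction of manipulations.
\end{proof}

Theorem~\ref{thm:poly} follows from Proposition~\ref{prop:log} and Lemma~\ref{lem:tree}.

\subsection{Fractions of One Half and More}

We prove the three parts of Theorem~\ref{thm:half} separately. For part~(a), the manipulator leaves one band of levels untouched and controls all other levels.

\begin{proof}[Proof of Theorem~\ref{thm:half}(a)]
Let $\ell=\lfloor h/r\rfloor$, so that $\lceil\tau h\rceil\ge h-\ell$. Let $N(v)$ be the set of players that label leaves in the subtree of $v$. Let $v_0$ be the root. For $i=1,\dots,r$, let $v_i$ be a descendant of $v_{i-1}$ at distance $\ell$ for which $|N(v_i)|$ is smallest. Since $|N(v_0)|=n$ and $|N(v_r)|\ge1$, there is an index $i$ with $|N(v_i)|\ge n^{-1/r}|N(v_{i-1})|$. Put $v=v_{i-1}$, and let $Y$ be the set of the $2^\ell$ descendants of $v$ at distance $\ell$. Every $y\in Y$ satisfies $|N(y)|\ge n^{-1/r}|N(v)|$.

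Draw $x=\lfloor\ell n^{1/r}\rfloor+1$ players independently and uniformly from $N(v)$. The probability that they miss some $N(y)$ with $y\in Y$ is at most $2^\ell e^{-xn^{-1/r}}<1$. So there is a set $X$ of at most $hn^{1/r}+1$ players that meets every $N(y)$. Choose a ranking in which $X$ consists of the weakest players.

For each $y\in Y$, the manipulator pushes a member of $X$ from a leaf up to $y$. The games in the $\ell$ levels between $Y$ and $v$, including the game at $v$, are left alone. All their participants belong to $X$, so the winner at $v$ belongs to $X$. The manipulator pushes this winner up to the root and changes no other games.

A run through $v$ contains $\ell$ games that are left alone. On any other run, only proper ancestors of $v$ can be manipulated, and there are $(i-1)\ell\le h-\ell$ of them. So every run contains at most $h-\ell$ manipulated games.
\end{proof}

For part~(b), we show that a large height does not help. We use a counting argument of the kind known from the pathological liar game~\cite{EPY05}.

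\begin{proof}[Proof of Theorem~\ref{thm:half}(b)]
Consider a balanced tournament tree of height $h$. If $h\le(\ln n)/(2(\tau-1/2)^2)$, the bound follows from part~(a). Otherwise, we show that the tree does not even guarantee rank $n-1$.

Some player $p$ labels at least a $1/n$ fraction of the leaves. Fix any strategy of Alice for the input $S=N\setminus\{p\}$. On the path to a uniformly random leaf, each step is an error independently with probability $1/2$. By Hoeffding's inequality, the fraction of leaves that need more than $\tau h$ errors is at most $e^{-2(\tau-1/2)^2h}<1/n$. Hence some leaf with label $p$ is reached with at most $\tau h$ errors. By Lemma~\ref{lem:kw}, the tree does not guarantee rank $n-1$ against a $\tau$ fraction of manipulations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}(c)]
We claim that in a complete binary tree of height $h$ with at most $k$ manipulations per run, the champion is at least as strong as the labels of at least $2^{h-k}$ leaves. This is clear for $h=0$, and we use induction on $h$. If the final is not manipulated, the champion is at least as strong as both finalists, and each subtree contributes at least $2^{h-1-k}$ leaves. If the final is manipulated, then the champion's subtree has at most $k-1$ manipulations per run, and it contributes at least $2^{(h-1)-(k-1)}$ leaves.

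Now let $h=\lceil\log n\rceil$, and assign one or two leaves to each player. For $k=\lceil(1-1/r)h\rceil$ we have $2^{h-k}=2^{\lfloor h/r\rfloor}\ge n^{1/r}/2$. So the champion is at least as strong as $n^{1/r}/4$ or more players, counting the champion as one of them. The rank of the champion is therefore at most $n+1-n^{1/r}/4$.
\end{proof}

\section{Conclusion}

For linearly ordered players and balanced trees, we showed that redundancy remains useful beyond a $1/3$ fraction of manipulations. The best guaranteed rank is exactly $\lfloor\alpha(\tau)n\rfloor+1$ for $\tau\le4/9$, and it stays in the stronger half for every $\tau<1/2$. For fixed $\tau<1/2$, trees of polynomial size come within $\varepsilon n$ of our upper bounds. For fixed $\tau>1/2$, only $O(\sqrt n\log n)$ of the weakest players can be excluded. Several questions remain open.
\begin{itemize}
\item Is the lower bound of Theorem~\ref{thm:rank} exact for all $4/9<\tau<1/2$? Our constructions use the restriction $\tau\le4/9$ only through Lemma~\ref{lem:majority}(b).
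\item Can trees of polynomial size attain the exact rank, for example $\lfloor n/3\rfloor+1$ at $\tau=1/3$?
\item Is $n-R(n,\tau)=n^{1-\tau+o(1)}$ for all $1/2\le\tau<1$? We proved this only for $\tau=1-1/r$ with an integer $r\ge3$.
\end{itemize}

\end{document}
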